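# The Exact Stepsize Threshold of a Unified Algorithm for Nonconvex Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the stepsize may be in the unified decentralized optimization algorithm (UDOA) of Wu and Wang, which combines gradient tracking with local preconditioners on smooth nonconvex problems. To the communication matrices we attach a number $\Gamma$, and to the preconditioner bounds a number $\Lambda$. We prove that the method converges when $\alpha\Lambda L\Gamma<1$ and can cycle when $\alpha\Lambda L\Gamma>1$. For the standard communication schemes we bound $\Gamma$ by a closed formula in the eigenvalues of the mixing matrix. On vertex-transitive networks the formula is exact, and so is the leading constant of our $O(1/T)$ rate. Throughout the stepsize range, the whole iterate sequence converges under the Kurdyka–Łojasiewicz property with any desingularizing function.

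## 1. INTRODUCTION

Many learning and control tasks are solved by devices that hold private data and have no coordinating server. In the usual model, $n\ge2$ nodes of a connected undirected graph cooperate to solve
$$\min_{z\in\mathbb R^p}F(z):=\frac1n\sum_{i=1}^nf_i(z),\tag{1.1}$$
where only node $i$ can evaluate the smooth, possibly nonconvex function $f_i$.

Gradient tracking [3, 4, 5] solves (1.1) with a constant stepsize. Without preconditioning, its nonconvex analysis was refined in [6, 7]. In particular, Koloskova, Lin and Stich [6] obtained a rate inversely proportional to the product of the spectral gap and the distance of the spectrum from $-1$, up to constants and logarithms. More is known for strongly convex local functions. Alghunaim, Cai and Sayed [8] separated the effects of the two ends of the spectrum on the stochastic error. Tian, Chai and Xu [9] gave exact worst-case rates, with a transition at mixing rate $1/3$. The results in [6–9] do not allow preconditioners that vary with the node and the iteration.

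Such preconditioners are what quasi-Newton methods produce. Wu and Wang [1] included them in the UDOA framework and proved an $O(1/T)$ rate for nonconvex problems. Their stepsize bound [1, Theorem 2.4] is at best quadratic in the spectral gap, and their later work [2] uses the same potential function. Following Chen, Cao and Scutari [10], they also proved convergence of the iterates, under a two-sided Kurdyka–Łojasiewicz (KŁ) inequality of power type. These conditions are only sufficient. *For which stepsizes does UDOA actually converge?*

Our contributions are as follows.

1. We define a constant $\Gamma$ that depends only on the communication matrices, and we prove convergence for $\alpha\Lambda L\Gamma<1$. Here $\Lambda=\Psi^2/\psi$ under the directional assumption of [1], and $\Lambda=\Psi$ when the preconditioners have eigenvalues in $[\psi,\Psi]$. No smaller constant works uniformly in $\psi$ and $\Psi$. This holds on every network in the second case, and on every vertex-transitive network in the first. In the latter setting the leading constant of the rate is also optimal (Theorems 2.3 and 2.4).

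2. We compute $\Gamma$ (Theorem 2.9). All four quasi-Newton methods proposed in [1] use the adapt-then-combine scheme, for which
$$\Gamma\le\max_{\lambda}\max\Big\{\chi\Big(\frac{|\lambda|}{1-\lambda}\Big),\frac{2\lambda^2}{(1+\lambda)^2}\Big\},\qquad
\chi(\beta):=\begin{cases}\dfrac12,&8\beta^2\le1,\\[2mm] \dfrac{4\beta^2}{\sqrt{16\beta^2-1}},&8\beta^2>1.\end{cases}\tag{1.2}$$
Here $\lambda$ runs over the eigenvalues of the mixing matrix other than $1$. Equality holds on vertex-transitive networks, and the bound is within a factor $3$ on all networks. We also treat other schemes, including noncommuting ones. Our stepsize range is always at least four times that of [1], and the ratio is unbounded.

3. On the whole range, we prove that the iterates have finite length under the usual one-sided KŁ property of $F$, with any desingularizing function (Theorem 2.6).

Several tools are borrowed. Testing dissipation on closed trajectories is an idea from control theory [13]. Our frequency test uses multipliers of Zames–Falb type [14], which were applied to optimization in [15]. Periodic counterexamples and passage to higher dimension appear in [16, 17]. The facts on smooth interpolation come from [18, 19]. The last step of the KŁ argument follows [11]; see [12] for other methods without monotone descent.

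Section 2 contains the algorithm (Subsection 2.1), the threshold theorems (2.2), the KŁ analysis (2.3) and the evaluation of $\Gamma$ (2.4). Section 3 compares stepsizes numerically, and Section 4 concludes.

### 1.1. Notation

For $y=[y_1;\dots;y_n]\in\mathbb R^{np}$, let $\bar y=\frac1n\sum_iy_i$. Put $M=\frac1n\mathbf 1\mathbf 1^{\mathsf T}\otimes I_p$ and $y_\perp=y-My$. We write $f(x)=\sum_if_i(x_i)$ and $g^t=\nabla f(x^t)$. Norms are Euclidean for vectors and spectral for matrices. A star denotes the conjugate transpose, and $\mathrm i^2=-1$. For sequences,
$$\langle u,v\rangle_{[T]}=\sum_{0\le t<T}\langle u^t,v^t\rangle,\qquad \|u\|_{[T]}^2=\langle u,u\rangle_{[T]}.$$
A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The *nontrivial* eigenvalues of a symmetric stochastic matrix are those of its restriction to $\mathbf 1^\perp$.

## 2. ALGORITHM, CONVERGENCE ANALYSIS, AND EVALUATION OF THE THRESHOLD

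The class of objectives is that of [1].

**Assumption 1.** Each $f_i$ is $L$-smooth, and $F$ is bounded below.

### 2.1. The Unified Algorithm and Its Cycles

Starting from any $x^0$ and from $v^0=g^0$, UDOA iterates
$$x^{t+1}=Ax^t-Bu^t,\qquad v^{t+1}=Cv^t+D(g^{t+1}-g^t),\tag{2.1}$$
with $u_i^t=\alpha H_i^tv_i^t$. Here $A=\tilde A\otimes I_p$, and likewise for $B,C,D$. We call $(\tilde A,\tilde B,\tilde C,\tilde D)$ the *scheme*, and we set $\sigma_A=\|A-M\|$, and so on.

**Assumption 2.** The four matrices are symmetric and doubly stochastic, and $\sigma_A,\sigma_C<1$.

Throughout,
$$a=\frac{\sigma_B}{1-\sigma_A},\qquad c=\frac{\sigma_D}{1-\sigma_C}.$$
A scheme is *transitive* if the node permutations that commute with all four matrices act transitively. An example is any scheme made of powers of the Metropolis matrix of a vertex-transitive graph, such as a ring, torus or hypercube.

**Assumption 3.** There are $\Psi\ge\psi>0$ such that one of the following holds for all $i$ and $t$.

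- **(D)** $\psi\|v_i^t\|^2\le\langle v_i^t,H_i^tv_i^t\rangle$ and $\|H_i^tv_i^t\|\le\Psi\|v_i^t\|$. In this case $\Lambda:=\Psi^2/\psi$.
- **(S)** $H_i^t$ is symmetric and $\psi I\preceq H_i^t\preceq\Psi I$. In this case $\Lambda:=\Psi$.

Version (D) is the assumption of [1]. The updates constructed in [1, Section 2.4] satisfy (S). Either version gives
$$\alpha\psi\|v^t\|^2\le\langle u^t,v^t\rangle,\qquad\|u^t\|^2\le\alpha\Lambda\langle u^t,v^t\rangle,\qquad\|u^t\|\le\alpha\Psi\|v^t\|.\tag{2.2}$$

We now regard $u$ as a free input.

**Definition 2.1.** A *trajectory* is a solution $(u,x,v)$ of (2.1) with $Mv^0=Mg^0$, for some dimension $p$ and some $L$-smooth functions $f_i$, not necessarily bounded below. A *cycle* is a trajectory of some period $N$ with $u\not\equiv0$. Its *ratio* is
$$\frac{\langle u,v\rangle_{[N]}}{L\|u\|_{[N]}^2}.$$
We let $\Gamma$ be the supremum of the ratios of all cycles.

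Multiplying all $f_i$ by a constant multiplies $v$ by that constant. Hence $\Gamma$ depends only on the scheme. Subsection 2.4 shows, by direct calculations on cycles, that $1/2\le\Gamma<\infty$. Every trajectory satisfies $Mv^t=Mg^t$ and $\bar x^{t+1}=\bar x^t-\bar u^t$.

### 2.2. Global Convergence

The following lemma takes the place of a potential function. Put
$$e^t=\frac{\|v_\perp^t\|}{\sqrt{1-\sigma_C^2}}+\frac{(1+2c)L\|x_\perp^t\|}{\sqrt{1-\sigma_A^2}}.$$

**Lemma 2.2.** *Under Assumption 2, every trajectory satisfies, for all $T\ge1$,*
$$\langle u,v\rangle_{[T]}\le n\big(F(\bar x^0)-F(\bar x^T)\big)+\Gamma L\|u\|_{[T]}^2+e^0\|u\|_{[T]}.\tag{2.3}$$

*Proof.* We may assume $\|u\|_{[T]}>0$. Suppose first that $x_\perp^0=v_\perp^0=0$. We close the trajectory by a slow return to its starting point.

Follow $u^0,\dots,u^{T-1}$ by $m$ copies of $\mathbf 1\otimes(\bar x^T-\bar x^0)/m$, and extend periodically to an input $\tilde u$ on $\mathbb Z$. Its node averages sum to zero over a period. We therefore obtain a cycle by starting the average iterate at $\bar x^0$ and setting $M\tilde v^t=M\tilde g^t$ and
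$$\tilde x_\perp^t=-\sum_{s\ge0}A^sB\tilde u_\perp^{t-1-s},\qquad \tilde v_\perp^t=\sum_{s\ge0}C^sD(\tilde g^{t-s}-\tilde g^{t-s-1})_\perp.\tag{2.4}$$
Uniformly in $m$, the points $\tilde x^t$ are bounded and $\tilde x_\perp^{T+s}=O(\sigma_A^s)$ for $0\le s\le m$. Thus $\tilde g^{T+s+1}-\tilde g^{T+s}=O(1/m+\sigma_A^s)$ for $0\le s<m$. By (2.4), both $\tilde x_\perp^0=\tilde x_\perp^{T+m}$ and $\tilde v_\perp^0=\tilde v_\perp^{T+m}$ tend to zero as $m\to\infty$. So the first $T$ steps of the cycle converge to those of the given trajectory.

The return steps contribute $O(1/m)$ to $\|\tilde u\|^2_{[T+m]}$. Their input is the same at all nodes, so they contribute to $\langle\tilde u,\tilde v\rangle_{[T+m]}$ the amount
$$\frac nm\sum_{s=0}^{m-1}\Big\langle\bar x^T-\bar x^0,\nabla F\Big(\bar x^T+\frac sm(\bar x^0-\bar x^T)\Big)\Big\rangle+O\Big(\frac1m\Big)\longrightarrow n\big(F(\bar x^T)-F(\bar x^0)\big).$$
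The cycle has ratio at most $\Gamma$. Letting $m\to\infty$ gives (2.3).

In general, let $(u,x',v')$ be the trajectory with the same input and with $x'^0=Mx^0$ and $v'^0=Mg'^0$. Then $x^t-x'^t=A^tx^0_\perp$. Hence the average iterates agree, and $\varepsilon=g-g'$ satisfies $\|\varepsilon\|_{[\infty]}\le L\|x_\perp^0\|/\sqrt{1-\sigma_A^2}$. We have $M(v-v')=M\varepsilon$, and Young's convolution inequality gives
$$\|(v-v')_\perp\|_{[\infty]}\le\frac{\|v_\perp^0\|}{\sqrt{1-\sigma_C^2}}+2c\|\varepsilon\|_{[\infty]}.$$
Thus $\|v-v'\|_{[T]}\le e^0$. The first case and the Cauchy–Schwarz inequality finish the proof. ∎

**Theorem 2.3.** *Suppose that Assumptions 1–3 hold and that*
$$q:=\alpha\Lambda L\Gamma<1.$$
*Let $\Delta=F(\bar x^0)-\inf F$. Then UDOA satisfies*
$$\|v\|_{[\infty]}\le\sqrt{\frac{n\Delta}{\alpha\psi(1-q)}}+\sqrt{\frac\Lambda\psi}\,\frac{e^0}{1-q},\qquad
\|x_\perp\|_{[\infty]}\le\frac{\|x^0_\perp\|}{\sqrt{1-\sigma_A^2}}+a\alpha\Psi\|v\|_{[\infty]}.\tag{2.5}$$
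*In particular, $\nabla F(\bar x^t)\to0$, $x_\perp^t\to0$, and*
$$\min_{t<T}\big\{\|v^t\|^2+\|v_\perp^t\|^2+\|x_\perp^t\|^2\big\}\le\frac{2\|v\|_{[\infty]}^2+\|x_\perp\|_{[\infty]}^2}{T}.$$

*Proof.* Let $S=\langle u,v\rangle_{[T]}\ge0$. By (2.2) and (2.3),
$$(1-q)S\le n\big(F(\bar x^0)-F(\bar x^T)\big)+e^0\sqrt{\alpha\Lambda S}.\tag{2.6}$$
Hence $\sqrt S\le\sqrt{n\Delta/(1-q)}+e^0\sqrt{\alpha\Lambda}/(1-q)$. Since $S\ge\alpha\psi\|v\|_{[T]}^2$, the first bound follows. The second is Young's convolution inequality for $x_\perp^{t+1}=Ax_\perp^t-Bu_\perp^t$. Finally, $Mv^t=Mg^t$ gives
$$\sqrt n\,\|\nabla F(\bar x^t)\|\le\|v^t\|+L\|x^t_\perp\|,\tag{2.7}$$
and the remaining claims follow. ∎

The choice $q=1/2$ minimizes the first term of (2.5). It gives
$$\min_{t<T}\frac{\|v^t\|^2}n\le\frac{4\Lambda}{\psi T}\Big(\sqrt{\Gamma L\Delta}+\frac{e^0}{\sqrt n}\Big)^2.$$

We next show that neither the threshold nor the coefficient of $\Delta$ can be improved. A *run* means a sequence generated by UDOA, with $v^0=g^0$, on a problem satisfying Assumption 1.

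**Theorem 2.4.** *Suppose that Assumption 2 holds.*

*(a) For any scheme, if $\alpha\Psi L\Gamma>1$, then for some $\psi>0$ there is a periodic run satisfying (S) with $\|\nabla F(\bar x^t)\|\ge1$ for all $t$.*

*(b) Let the scheme be transitive. Take a cycle of ratio $\gamma>0$, and put $\kappa=\|u\|_{[N]}\|v\|_{[N]}/\langle u,v\rangle_{[N]}$. Whenever $\Psi/\psi\ge\kappa$ and $\alpha(\Psi^2/\psi)L\gamma\ge1$, there is a periodic run satisfying (D) in which $\|v^t\|$ is a positive constant. If $\Psi/\psi>\kappa$, then also $\inf_t\|\nabla F(\bar x^t)\|>0$.*

*(c) Let the scheme be transitive, $0<\gamma<\Gamma$ and $\alpha\Lambda L\Gamma<1$. There are $\psi\le\Psi$ with $\Psi^2/\psi=\Lambda$, and a sequence of runs satisfying (D), such that $e^0$ is fixed, $\Delta\to\infty$, and*
$$\liminf\frac{\|v\|^2_{[\infty]}}{n\Delta}\ge\frac1{\alpha\psi(1-\alpha\Lambda L\gamma)}.$$

*Proof.* Write $\mu=\alpha\Lambda$. We use three operations.

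- *Adjusting the functions.* For a cycle, Lemma A.2 makes each $f_i$ bounded below without changing its gradients at the points $x_i^t$ and $\bar x^t$. Adding $\langle v_i^0-g_i^0,z\rangle$ to $f_i$ then gives $v^0=g^0$. These linear terms sum to zero, so they change neither $F$ nor (2.1).
- *Choosing the matrices.* If $\langle u_i,v_i\rangle>0$ and $\varepsilon>0$, then
$$\alpha H_i=\frac{u_iu_i^{\mathsf T}}{\langle u_i,v_i\rangle}+\varepsilon\Big(I-\frac{v_iv_i^{\mathsf T}}{\|v_i\|^2}\Big)\tag{2.8}$$
is positive definite, maps $v_i$ to $u_i$, and has norm at most $\|u_i\|^2/\langle u_i,v_i\rangle+\varepsilon$.
- *Appending a coordinate of slope $K$.* We add a variable $\xi$ and add $K\xi$ to every $f_i$. Whatever its input, the new component of each $v_i^t$ is the constant $K$.

(a) Choose a cycle of ratio greater than $1/(\mu L)$. The numbers
$$\eta_i^t=\langle u_i^t,v_i^t\rangle-\|u_i^t\|^2/\mu$$
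have a positive mean $\eta$ over the nodes and one period. Append a coordinate of slope $K$ with input $(\eta-\eta_i^t)/K$. These inputs sum to zero, so the construction (2.4) again yields a cycle. For this cycle,
$$\langle u_i^t,v_i^t\rangle-\frac{\|u_i^t\|^2}\mu=\eta-\frac{(\eta-\eta_i^t)^2}{\mu K^2}.$$
For large $K\ge1$ this is positive for all $i,t$. With small $\varepsilon$, (2.8) then gives finitely many matrices with $0\prec H_i^t\preceq\Psi I$. Let $\psi$ be their least eigenvalue, and adjust the functions. The new component of $\nabla F(\bar x^t)$ equals $K$.

(b) Take one copy of the cycle for each pair consisting of a commuting permutation and a time shift modulo $N$. Place the copies in separate blocks of coordinates, and let each local function be the sum over the blocks. The result is a cycle for $L$-smooth functions. By transitivity there is $\rho>0$ such that, for all $i,t$,
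$$\|u_i^t\|=\rho,\qquad\langle u_i^t,v_i^t\rangle=\gamma L\rho^2,\qquad\|v_i^t\|=\kappa\gamma L\rho.\tag{2.9}$$
Multiply the functions by $1/(\mu L\gamma)\le1$. Now $\langle u_i^t,v_i^t\rangle=\rho^2/\mu$ and $\|v_i^t\|=\kappa\rho/\mu\le\rho/(\alpha\Psi)$. Append a coordinate with zero input, and choose its slope $K\ge0$ so that $\|v_i^t\|=\rho/(\alpha\Psi)$. Then
$$\|u_i^t\|=\alpha\Psi\|v_i^t\|,\qquad\langle u_i^t,v_i^t\rangle=\alpha\psi\|v_i^t\|^2.\tag{2.10}$$
So the matrices (2.8) satisfy (D), and adjusting the functions gives a run. If $\Psi/\psi>\kappa$, then $K>0$.

(c) Start from a cycle satisfying (2.9) with a ratio $\gamma'>\gamma$, and adjust its functions. Choose $s,K>0$ with
$$\gamma'\rho^2=\gamma(\rho^2+s^2),\qquad sK=(1/\mu-L\gamma)(\rho^2+s^2).$$
Append a coordinate of slope $K$ with constant input $s$ and initial value $0$. Then $\langle u_i^t,v_i^t\rangle=\|u_i^t\|^2/\mu$. Define $\psi,\Psi$ by (2.10), and use the matrices (2.8). We obtain $\psi\le\Psi$, $\Psi^2/\psi=\Lambda$ and
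$$sK=(1-\mu L\gamma)\,\alpha\psi\|v_i^t\|^2.$$
Given $T$, add $\frac L2\min\{\xi+Ts,0\}^2$ to every $f_i$, and use $H_i^t=\psi I$ for $t\ge T$. This gives a run with the same first $T$ steps. It has $\Delta=TsK+O(1)$ and $\|v\|_{[T]}^2=nT\|v_i^0\|^2$. Let $T\to\infty$. ∎

### 2.3. Convergence under the KŁ Property

**Definition 2.5.** The function $F$ has the *KŁ property* at $z^*$ if there are $\rho,\eta>0$ and a continuous concave function $\phi$ on $[0,\eta)$ with the following properties.

1. $\phi(0)=0$, and $\phi$ is $C^1$ on $(0,\eta)$ with $\phi'>0$.
2. If $\|z-z^*\|<\rho$ and $0<F(z)-F(z^*)<\eta$, then $\phi'(F(z)-F(z^*))\|\nabla F(z)\|\ge1$.

It has *exponent* $\theta\in[0,1)$ if $\phi(s)$ can be taken to be a multiple of $s^{1-\theta}$.

Nothing is required at points where $F(z)<F(z^*)$.

**Theorem 2.6.** *In the setting of Theorem 2.3, suppose that $F$ has the KŁ property at an accumulation point $z^*$ of $\{\bar x^t\}$. Then $\sum_t\|x^{t+1}-x^t\|<\infty$ and $x^t\to\mathbf 1\otimes z^*$. For exponent $\theta\le1/2$, the convergence is R-linear. For $\theta>1/2$, the error is $O(t^{-(1-\theta)/(2\theta-1)})$.*

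*Proof.* Let $\tau_t^2=\|v^t\|^2+\|x^t_\perp\|^2$ and $U_t=\sum_{s\ge t}\tau_s^2$. Then $U_t\to0$. We may assume $U_t>0$ for all $t$, since otherwise the iterates become constant.

Apply (2.6) from time $t$, and let the final time tend to infinity along a subsequence on which $\bar x$ converges to $z^*$. With $S_t=\sum_{s\ge t}\langle u^s,v^s\rangle$, Young's inequality gives
$$\frac{1-q}2S_t\le n\big(F(\bar x^t)-F(z^*)\big)+\frac{\alpha\Lambda(e^t)^2}{2(1-q)}.$$
We have $e^t=O(\tau_t)$. Also $U_t=O(S_t+\tau_t^2)$, by (2.2) and the second bound of (2.5) started at time $t$. Together with (2.1) and (2.7), this gives constants $c_1,c_2>0$ such that
$$U_t\le c_1\max\{F(\bar x^t)-F(z^*),\tau_t^2\},\qquad\max\{\|\nabla F(\bar x^t)\|,\|x^{t+1}-x^t\|\}\le c_2\tau_t.$$

Shrink $\rho$ so that $F-F(z^*)<\eta$ on the ball of radius $\rho$ about $z^*$. Define the concave function
$$\Phi(s)=2\sqrt{c_1s}+c_1c_2\,\phi(s/c_1).$$
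Suppose that $\bar x^t$ lies in the ball and that $U_t<c_1\eta$. Either $\tau_t\ge\sqrt{U_t/c_1}$, or $F(\bar x^t)-F(z^*)\ge U_t/c_1>0$. In the second case, the KŁ inequality and the monotonicity of $\phi'$ give $c_2\tau_t\phi'(U_t/c_1)\ge1$. In both cases $\tau_t\Phi'(U_t)\ge1$, and so
$$\tau_t\le\Phi'(U_t)(U_t-U_{t+1})\le\Phi(U_t)-\Phi(U_{t+1}).$$
Choose $t_0$ with $U_{t_0}<c_1\eta$ and $\|\bar x^{t_0}-z^*\|+c_2\Phi(U_{t_0})<\rho$. By induction, $\bar x^t$ stays in the ball for $t\ge t_0$. Hence $\sum_{s\ge t}\|x^{s+1}-x^s\|\le c_2\Phi(U_t)$ for these $t$, which proves convergence.

For the rates, put $\vartheta=\max\{\theta,1/2\}$. The error is $O(U_t^{1-\vartheta})$, and for some $c_3>0$,
$$U_t-U_{t+1}\ge\Phi'(U_t)^{-2}\ge c_3U_t^{2\vartheta}.$$
If $\vartheta=1/2$, then $U_t$ decays geometrically. Otherwise convexity gives $U_{t+1}^{1-2\theta}-U_t^{1-2\theta}\ge(2\theta-1)c_3$, so $U_t=O(t^{-1/(2\theta-1)})$. ∎

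### 2.4. Evaluation of the Threshold

Assumption 2 is in force throughout this subsection. Every method in [1, Table 1] uses a *power scheme*
$$\tilde A=\tilde C=\tilde W,\qquad\tilde B=\tilde W^j,\qquad\tilde D=\tilde W^l,$$
where $\tilde W$ may itself represent several communication rounds. Adapt-then-combine is $j=l=1$, and DIGing is $j=l=0$. NEXT and SONATA have $j+l=1$, and DQN has $(j,l)=(2,1)$.

With $\lambda$ ranging over the nontrivial eigenvalues of $\tilde W$, and with $0^0=1$, define
$$G_{j,l}=\max_\lambda\max\Big\{\chi\Big(\frac{|\lambda^j+\lambda^l|}{2(1-\lambda)}\Big),\frac{2|\lambda|^{j+l}}{(1+\lambda)^2}\Big\}.$$
Maximizing a quadratic shows that the function in (1.2) satisfies
$$\chi(\beta)=\max_{0\le s\le1}\sqrt{s^2/4+4\beta^2s(1-s)}.\tag{2.11}$$
In particular, $\chi$ is nondecreasing and $\chi(\beta)\ge\max\{1/2,\beta\}$. We begin with lower bounds.

**Lemma 2.7.** *(a) If $\tilde A,\tilde B,\tilde C,\tilde D$ have a common eigenvector with eigenvalues $\lambda_A,b,\lambda_C,d$, then*
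$$\Gamma\ge\frac{2|bd|}{(1+\lambda_A)(1+\lambda_C)}.$$
*In particular, $\Gamma\ge1/2$ for every scheme.*

*(b) For a power scheme, $\Gamma\ge|\lambda|^{j+l}/(1-\lambda^2)$ for each nontrivial eigenvalue $\lambda$.*

*(c) For a transitive power scheme, $\Gamma\ge G_{j,l}$.*

*Proof.* (a) Let $w$ be the eigenvector, which is parallel or orthogonal to $\mathbf 1$. Take $f_i(z)=\pm Lz^2/2$. Then
$$u^t=(-1)^tw,\qquad x^t=\frac{b\,u^t}{1+\lambda_A},\qquad v^t=\frac{\pm2Lbd\,u^t}{(1+\lambda_A)(1+\lambda_C)}$$
is a cycle. The choice $w=\mathbf 1$ gives the ratio $1/2$.

(b) Let $b=\lambda^j$ and $d=\lambda^l$, and let $w$ be an eigenvector for $\lambda$. The equation $(\zeta-\lambda)^2=(1-\lambda^2)(\zeta-1)$ is equivalent to $\zeta+\zeta^{-1}=2-(1-\lambda)^2$, so it has a root on the unit circle. With the same functions and $u^t=\operatorname{Re}(\zeta^t)w$, there is a bounded trajectory with
$$v^t=\mp L\operatorname{Re}\Big(\frac{bd(\zeta-1)}{(\zeta-\lambda)^2}\zeta^t\Big)w=\mp\frac{Lbd}{1-\lambda^2}u^t.$$
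Divide (2.3) by $\|u\|_{[T]}^2$ and let $T\to\infty$.

(c) Fix $\lambda$, let $b,d$ be as in (b), and put $\beta=|b+d|/(2(1-\lambda))$. Let $w_1,\dots,w_n$ be the rows of the orthogonal projector onto the $\lambda$-eigenspace. They satisfy $\sum_m\tilde W_{im}w_m=\lambda w_i$ and $\sum_iw_i=0$. By transitivity they have equal norms.

Fix $s\in(0,1]$ and scale the rows so that $\|w_i\|^2=1-s$. In $\mathbb R^{n+1}$ choose $y$ orthogonal to all $w_i$, with $\|y\|^2=s$. Take $f_i(z)=\frac12\langle z,Q_iz\rangle$ with $Q_i$ symmetric. We obtain a trajectory from
$$u_i^t=y+w_i,\qquad x_i^t=-ty-\frac b{1-\lambda}w_i,\qquad v_\perp^t=\sum_{m\ge0}C^mD(g^1-g^0)_\perp,\tag{2.12}$$
because $g_i^{t+1}-g_i^t=-Q_iy$ is constant. Using $Mv^t=Mg^t$ and the symmetry of $\tilde W$, we find
$$\langle u^t,v^t\rangle=\sum_i\Big\langle-ty-\frac{b+d}{1-\lambda}w_i,Q_iy\Big\rangle,\qquad n\big(F(\bar x^t)-F(\bar x^{t+1})\big)=-\Big(t+\frac12\Big)\sum_i\langle y,Q_iy\rangle.$$
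The difference of these two quantities is $\sum_i\langle\frac12y-\frac{b+d}{1-\lambda}w_i,Q_iy\rangle$.

Choose $Q_i$ to be $L$ times a symmetric orthogonal matrix that sends the direction of $y$ to that of $\frac12y-\frac{b+d}{1-\lambda}w_i$. The difference then equals $nL\sqrt{s^2/4+4\beta^2s(1-s)}$, while $\|u^t\|^2=n$. Divide (2.3) by $nLT$, let $T\to\infty$, and use (2.11). This gives $\Gamma\ge\chi(\beta)$. The other term of $G_{j,l}$ comes from (a). ∎

The upper bounds all come from one frequency test. For $0<\omega<2\pi$, put
$$\zeta=e^{\mathrm i\omega},\qquad k=\cos\frac\omega2,\qquad h=\sin\frac\omega2,\qquad K_1=(\zeta I-A)^{-1}B,\qquad K_2=(\zeta I-C)^{-1}D.$$

**Lemma 2.8.** *Let $r_1,r_2\ge1$, $R=r_1+r_2-1$ and $\epsilon=(r_1-1)(r_2-1)$, and let $4G\ge R+1/R$. Suppose that for all $\omega$ and all complex $y$ with $My=0$,*
$$(k^2+r_1^2h^2)\|K_1y\|^2+(k^2+r_2^2h^2)\|K_2^*y\|^2+2k(1-\epsilon h^2)\operatorname{Re}\big(e^{\mathrm i\omega/2}y^*K_2K_1y\big)\le G(R+\epsilon h^2)\|y\|^2.\tag{2.13}$$
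*Then $\Gamma\le G$.*

*Proof.* On the range of $M$ we have $K_1=K_2=1/(\zeta-1)$. There the left side of (2.13) equals
$$\tfrac14(r_1^2+r_2^2+2\epsilon k^2)\|y\|^2\le\tfrac14(R^2+1)\|y\|^2\le GR\|y\|^2.$$
Since $K_1$ and $K_2$ commute with $M$, (2.13) holds for every $y$.

Next we construct a multiplier. For $m=1,2$, let
$$P_m=1+\tfrac12(r_m-1)(1-\zeta)=e^{\mathrm i\omega/2}(k-\mathrm ir_mh),$$
and set $\Pi=(1-\bar\zeta)P_1/\bar P_2=X+\mathrm iY$. Expanding $|P_2|^2\Pi=2\mathrm ih(k+\mathrm ih)(k-\mathrm ir_1h)(k-\mathrm ir_2h)$ gives
$$X=\frac{2h^2(R+\epsilon h^2)}{|P_2|^2}>0,\qquad Y=\frac{2hk(1-\epsilon h^2)}{|P_2|^2},\qquad|\Pi|^2=\frac{4h^2|P_1|^2}{|P_2|^2}.\tag{2.14}$$
With $s_m=(r_m-1)/(r_m+1)\in[0,1)$, the function $\Pi$ is a positive multiple of
$$(1-s_1\zeta)\Big(1-(1-s_2)\sum_{m\ge1}s_2^{m-1}\zeta^{-m}\Big).$$
The nonconstant coefficients of this product are $-s_1$ and $-(1-s_2)(1-s_1s_2)s_2^{m-1}$, all nonpositive. Also $\Pi=0$ at $\zeta=1$. Hence $\Pi=\sum_{m\ne0}w_m(1-\zeta^{-m})$ with summable weights $w_m\ge0$.

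Now take a cycle of period $N$, with $L=1$. Write $x^t=\sum_{\zeta^N=1}\hat x(\zeta)\zeta^t$, and similarly for $u,v,g$. Apply Lemma A.1 to $f$ at the points $x^t$ and $x^{t+m}$, and average over $t$. The function values cancel, and Parseval's identity gives
$$0\le\sum_\zeta\Big[\sin(m\omega)\operatorname{Re}(\mathrm i\hat g^*\hat x)+\frac{1-\cos m\omega}2\big(\|\hat x\|^2-\|\hat g\|^2\big)\Big].$$
Summing with the weights $w_m$ yields
$$0\le\sum_{\zeta\ne1}\Big[Y\operatorname{Re}(\mathrm i\hat g^*\hat x)+\frac X2\big(\|\hat x\|^2-\|\hat g\|^2\big)\Big].\tag{2.15}$$

At $\zeta=1$, (2.1) gives $M\hat u=0$ and $\hat v_\perp=0$, so $\hat v^*\hat u=0$. At $\zeta\ne1$, it gives $\hat x=-K_1\hat u$ and $\hat v=(\zeta-1)K_2\hat g$. Add the right side of (2.15) to $\frac1N\langle u,v\rangle_{[N]}=\sum_\zeta\operatorname{Re}\hat v^*\hat u$, and maximize each term over $\hat g$. This gives
$$\frac1N\langle u,v\rangle_{[N]}\le\sum_{\zeta\ne1}\frac{X^2\|K_1\hat u\|^2+\|((\bar\zeta-1)K_2^*-\mathrm iYK_1)\hat u\|^2}{2X}.$$
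Since $\bar\zeta-1=-2\mathrm ihe^{-\mathrm i\omega/2}$, the numerator equals
$$|\Pi|^2\|K_1\hat u\|^2+4h^2\|K_2^*\hat u\|^2+4hY\operatorname{Re}\big(e^{\mathrm i\omega/2}\hat u^*K_2K_1\hat u\big).$$
By (2.14), each summand is the left side of (2.13) at $y=\hat u$, divided by $R+\epsilon h^2$. It is therefore at most $G\|\hat u\|^2$, and the cycle has ratio at most $G$. ∎

**Theorem 2.9.** *(a) Every scheme satisfies*
$$\Gamma\le2\max\{a,\tfrac23\}\max\{c,\tfrac23\}.$$
*For any values of $\sigma_A,\sigma_B,\sigma_C,\sigma_D$ with $a,c\ge2/3$, some transitive scheme attains this bound.*

*(b) Let $\lambda_+$ and $\lambda_-$ be the largest and the smallest among the nontrivial eigenvalues of $\tilde A$ and $\tilde C$. Every scheme satisfies*
$$\Gamma\le\max\Big\{\chi\Big(\frac1{1-\lambda_+}\Big),\frac5{(1+\lambda_-)^2}\Big\}.$$

*(c) A power scheme satisfies $\Gamma\le G_{j,l}$ in each of the following cases:*

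1. *$\tilde W\succeq0$ and $j+l\ge1$;*
2. *$j=l\ge1$;*
3. *$j=l=0$ and $G_{0,0}\ge8$.*

*If the scheme is also transitive, then $\Gamma=G_{j,l}$.*

*Proof.* In each part, let $G$ denote the claimed bound. We verify (2.13) for $\|y\|=1$.

(a) On the kernel of $M$ we have $\|K_1\|\le a$ and $\|K_2\|\le c$. Only these bounds are used, so we may increase $a$ and $c$ to be at least $2/3$. Take $r_1=1+c/a$ and $r_2=1+a/c$. Then $\epsilon=1$, $R=1+a/c+c/a\ge3$ and $(a+c)^2=ac(R+1)$. Moreover,
$$R+1/R\le\tfrac43+\tfrac92ac\le8ac=4G.$$
The left side of (2.13) is at most
$$(a^2+c^2)k^2+2(a+c)^2h^2+2ac|k|^3\le ac(R+1)(1+h^2)\le2ac(R+h^2).$$
For attainment, take $n=2$ and matrices with nontrivial eigenvalues $-\sigma_A,\sigma_B,-\sigma_C,\sigma_D$. Then apply Lemma 2.7(a).

*Notation for (b) and (c).* Define $R\ge1$ by $R+1/R=4G$. If $8\beta^2>1$, then $4\chi(\beta)=R_0+1/R_0$ with $R_0=\sqrt{16\beta^2-1}>1$. It follows, for every $\beta\ge0$, that
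$$G\ge\chi(\beta)\quad\Longrightarrow\quad GR=\tfrac14(R^2+1)\ge4\beta^2.\tag{2.16}$$
For a nontrivial eigenvalue $\lambda$, put $\delta=1-\lambda$ and $\nu=1+\lambda$. Then $\zeta-\lambda=e^{\mathrm i\omega/2}(\delta k+\mathrm i\nu h)$, and
$$E:=|\zeta-\lambda|^2=\delta^2k^2+\nu^2h^2=\delta^2+4\lambda h^2.$$
The *symmetric choice* is $r_1=r_2=r:=(R+1)/2$. With $G':=G+1/2=r^2/R$, it gives
$$R+\epsilon h^2=Rk^2+r^2h^2=R(k^2+G'h^2),$$
$$J:=2(k^2+r^2h^2)+2|1-\epsilon h^2|=\begin{cases}4(k^2+rh^2),&\epsilon h^2\le1,\\(R^2-1)h^2,&\epsilon h^2>1.\end{cases}$$

(b) Use the symmetric choice. The left side of (2.13) is at most $J/\min_\lambda E$, where $\lambda$ ranges over the nontrivial eigenvalues of $\tilde A$ and $\tilde C$. Each such $\lambda$ satisfies
$$GR\delta^2\ge4,\qquad G\delta\ge1,\qquad G\nu^2\ge5.\tag{2.17}$$
It suffices to show that (2.17) implies $J\le G(Rk^2+r^2h^2)E$.

The first branch of $J$ is covered by the Cauchy–Schwarz inequality:
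$$G(Rk^2+r^2h^2)E\ge4(Rk^2+r^2h^2)(k^2/R+h^2)\ge4(k^2+rh^2)^2\ge4(k^2+rh^2).$$
For the second branch, $R^2-1\le4GR$, so we need only $4h^2\le(k^2+G'h^2)E$. From (2.17) and $\delta+\nu=2$ we get $G'\delta\ge2-\nu/2$ and $G'\nu^2-4\ge1+\nu^2/2\ge\frac9{16}\nu^2$. Therefore
$$(k^2+G'h^2)E-4h^2=\delta^2k^4+\delta(G'\delta-2-\nu)k^2h^2+(G'\nu^2-4)h^4\ge\big(\delta k^2-\tfrac34\nu h^2\big)^2\ge0.$$

(c) The test splits over the eigenspaces of $\tilde W$. Let $b=\lambda^j$, $d=\lambda^l$ and $\varrho=1-4\nu h^2/E$. Then
$$\operatorname{Re}\big[e^{-\mathrm i\omega/2}(\zeta-\lambda)^2\big]=\operatorname{Re}\big[(k+\mathrm ih)(\delta k+\mathrm i\nu h)^2\big]=k\varrho E.$$
Hence $|k\varrho|\le1$, and (2.13) becomes
$$b^2(k^2+r_1^2h^2)+d^2(k^2+r_2^2h^2)+2bd\,k^2(1-\epsilon h^2)\varrho\le G(R+\epsilon h^2)E.\tag{2.18}$$
The definition of $G_{j,l}$ and (2.16) give
$$(b+d)^2\le GR\delta^2,\qquad2|bd|\le G\nu^2.\tag{2.19}$$

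**Case 1.** Since (2.18) is symmetric under exchanging $(b,r_1)$ with $(d,r_2)$, we may assume $j\ge1$. Then $b,d\ge0$ and $b^2\le\lambda$. Take $r_1=R$ and $r_2=1$, so that $\epsilon=0$. The left side of (2.18) is at most
$$(b+d)^2+b^2R^2h^2\le GR(\delta^2+4\lambda h^2)=GRE.$$

**Cases 2 and 3.** Here $b=d$, and we use the symmetric choice. Since $k^2+h^2=1$, (2.18) can be written as
$$4b^2k^4+2b^2r^2h^4+2b^2Zk^2h^2\le GR\delta^2k^4+G\nu^2r^2h^4+GR(\nu^2+G'\delta^2)k^2h^2,$$
where $Z=R+2+4\nu(\epsilon h^2-1)/E$. By (2.19), the coefficients of $k^4$ and $h^4$ compare correctly.

If $\epsilon h^2\le1$, the mixed coefficients also compare correctly, because $G'\ge1$ and
$$2b^2Z\le2b^2R+4b^2\le GR(\nu^2+\delta^2).$$

Now let $\epsilon h^2>1$. From $\epsilon h^2-1\le(\epsilon-1)h^2$, $E\ge\nu^2h^2$ and $\nu\le2$, we obtain
$$Z\le R+2+\frac{4(\epsilon-1)}\nu\le\frac{2R+4\epsilon}\nu=\frac{4GR}\nu.$$
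Thus (2.18) holds whenever
$$G'\nu\delta^2\ge8b^2.\tag{2.20}$$
Four possibilities remain.

- If $j\ge1$ and $\lambda<0$, then $G'\nu\ge\sqrt{2G}\,\nu\ge2|b|$ and $\delta^2\ge4|\lambda|\ge4|b|$. So (2.20) holds.
- If $j\ge1$ and $\lambda\ge0$, the left side of (2.18) is at most $b^2J\le\lambda(R^2-1)h^2\le GRE$.
- If $j=0$ and $G\nu^2\ge5$, then (2.17) holds. The proof of (b) gives (2.18).
- If $j=0$ and $G\nu^2<5$, then $\nu<1$, because $G\ge8$. For $\nu\le1/2$, we have $G\nu\ge\sqrt{2G}\ge4$ and $\delta^2\ge9/4$. For $1/2\le\nu\le1$, we have $\nu(2-\nu)^2\ge1$. In both ranges (2.20) holds.

Equality for transitive schemes follows from Lemma 2.7(c). ∎

**Corollary 2.10.** *Let $\lambda_2$ and $\lambda_n$ be the largest and the smallest nontrivial eigenvalues of $\tilde W$.*

1. *For adapt-then-combine on any network, $G_{1,1}/3\le\Gamma\le G_{1,1}$.*
2. *For adapt-then-combine, $\Gamma=1/2$ if $\lambda_n\ge-1/3$ and $\lambda_2\le1/(1+2\sqrt2)$. The full centralized range $\alpha<2/(\Lambda L)$ is then available. For transitive schemes, this spectral condition is also necessary for $\Gamma=1/2$.*
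3. *Fix $j,l$. Along transitive power schemes with $\lambda_2\to1$ and $\lambda_n$ bounded away from $-1$, the threshold is $(1+o(1))(1-\lambda_2)/(\Lambda L)$.*

*Proof.* For the first claim, Lemma 2.7(a) covers the second term of $G_{1,1}$. Let $\beta=|\lambda|/(1-\lambda)$. If $\beta\le5/4$, then $\chi(\beta)\le3/2\le3\Gamma$. Otherwise $\lambda>0$, and Lemma 2.7(b) gives $\Gamma\ge\beta^2/(2\beta+1)\ge\chi(\beta)/3$.

The condition in the second claim is equivalent to $G_{1,1}=1/2$. The third claim follows from Theorem 2.9(b), Lemma 2.7(c) and $\chi(\beta)/\beta\to1$ as $\beta\to\infty$. ∎

**Remark 2.11.** Theorem 2.4 may need a large ratio $\Psi/\psi$. For transitive schemes with $j=l$, fixing this ratio gains little. Indeed, each of the values
$$\gamma=\frac12,\qquad\gamma=\frac{2\lambda^{2j}}{(1+\lambda)^2},\qquad\gamma=\frac{|\lambda|^j}{1-\lambda}$$
is realized by a trajectory with $v=\gamma Lu$. The first two come from the cycles of Lemma 2.7(a), which have $\kappa=1$. For the third, use (2.12) with $s=1/2$ and $Q_i=\pm2L(yw_i^{\mathsf T}+w_iy^{\mathsf T})$. Then $F\equiv0$ and (2.9) holds with $\kappa=1$. The rest of the proof of Theorem 2.4(b) applies, with $K\xi+L\xi^2/2$ in place of $K\xi$ and with $\xi=0$. Under (S), it is enough to rescale the functions and take $H_i^t=\Psi I$.

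So for every pair $\psi\le\Psi$, there is a run with $v^t\not\to0$ once $\alpha\Lambda L\gamma\ge1$. Since $\chi(\beta)\le\frac2{\sqrt3}\max\{\frac12,\beta\}$, the threshold for a fixed pair is at most $2/\sqrt3$ times $1/(\Lambda LG_{j,j})$. This factor tends to $1$ as $\lambda_2\to1$.

## 3. NUMERICAL COMPARISON

Theorem 2.4 of [1] assumes (D) and requires
$$\alpha\Lambda\le\min\Big\{\frac{(1-\sigma_A^2)(1-\sigma_C^2)^2n}{256L^2\sigma_D^2},\ \frac{1-\sigma_A^2}{8L+n+32\sigma_B^2n},\ \frac{(1-\sigma_A^2)n}{8L^2}\Big\}.$$
Bound this minimum by its second entry, and by the geometric means of the second entry with each of the other two. For all $L$ and $n$, the condition then implies
$$\alpha\Lambda L\le\min\Big\{\frac18,\ \frac{(1-\sigma_A^2)(1-\sigma_C^2)}{16\sigma_D\sqrt{1+32\sigma_B^2}},\ \frac{1-\sigma_A^2}{16\sigma_B}\Big\}\le\frac1{8\max\{a,1\}\max\{c,1\}}.\tag{3.1}$$
By Theorem 2.9(a), the range of Theorem 2.3 is always at least four times as large.

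The table evaluates both formulas for adapt-then-combine on rings with Metropolis weights. The entries are rounded.

| Nodes $n$ | Upper bound on the $\alpha\Lambda L$ allowed by [1], from the minimum in (3.1) | Exact threshold $1/\Gamma$ |
|---|---|---|
| 4 | $0.069$ | $1.73$ |
| 10 | $8.1\times10^{-4}$ | $0.146$ |
| 100 | $7.5\times10^{-8}$ | $1.32\times10^{-3}$ |

Under (S), the admissible stepsize gains a further factor $\Psi/\psi$.

## 4. CONCLUSIONS

The stepsize range of UDOA and the leading constant of its rate are governed by one number $\Gamma$, defined through periodic trajectories. For adapt-then-combine on a vertex-transitive network, $\Gamma$ is set by one of two motions: a steady drift of the average, or an oscillation of period two. The KŁ property gives convergence of the iterates on the whole range.

Three limitations remain.

- The closed formula is not established for DIGing with $G_{0,0}<8$, or for $j\ne l$ when $\tilde W$ has negative eigenvalues. In those cases Lemma 2.7 and Theorem 2.9(a), (b) give two-sided bounds.
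- The boundary case $\alpha\Lambda L\Gamma=1$ is not decided in general.
- Sharpness refers to the full class of matrices in Assumption 3, in unrestricted dimension. A particular quasi-Newton rule may tolerate larger stepsizes.

## Appendix A. Analytical tools

Both lemmas are known [18, 19]. Short proofs are included for completeness.

**Lemma A.1.** *If $f$ is $1$-smooth, then for all $x,y$,*
$$f(y)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle+\tfrac14\|y-x\|^2-\tfrac14\|\nabla f(y)-\nabla f(x)\|^2.$$

*Proof.* The function $\varphi=f+\frac12\|\cdot\|^2$ is convex and $2$-smooth. Hence
$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\tfrac14\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.$$
Expanding gives the claim. ∎

**Lemma A.2.** *Let $f$ be $L$-smooth and let $z_1,\dots,z_N$ be given. There is an $L$-smooth function, bounded below, with the same values and gradients as $f$ at these points.*

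*Proof.* The function $\varphi=f+\frac L2\|\cdot\|^2$ is convex and lies below each quadratic
$$q_m(z)=\varphi(z_m)+\langle\nabla\varphi(z_m),z-z_m\rangle+L\|z-z_m\|^2.$$
Let $\tilde\varphi$ be the largest closed convex function below all $q_m$. Its convex conjugate is the maximum of the conjugates of the $q_m$, which is $1/(2L)$-strongly convex. So $\tilde\varphi$ is convex and $2L$-smooth.

Since $\varphi\le\tilde\varphi\le q_m$, the functions $\tilde\varphi$ and $\varphi$ agree to first order at each $z_m$. For a large constant $c_0$, the convex function $\frac L2\|\cdot\|^2-c_0$ lies below every $q_m$, and hence below $\tilde\varphi$. Thus $\tilde\varphi-\frac L2\|\cdot\|^2$ has the required properties. ∎
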